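\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\edges}{\mathcal{E}}
\newcommand{\Psilo}{\underline{\Psi}}
\newcommand{\Psihi}{\overline{\Psi}}
\newcommand{\Chigh}{\overline{C}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A Short Proof of the Regret Bound\\ for Surveillance Evasion on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the regret theorem of Qi, Bindel, and Vladimirsky for Alg-D, a confidence-bound method that learns the safest route through a graph.
We give a short proof of their inequality, including its constants, from a one-sided Hoeffding bound, the variance of a sample mean, and a fixed threshold.
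The original argument treats every planned edge as observed, even those beyond the point of capture.
Our proof covers both that setting and the one where capture ends the observations.
In the latter, the averaged regret still tends to zero, but the leading term gains a factor $q^{-1/2}$, where $q$ is a lower bound on the probability of reaching a planned edge.
We show that no algorithm can avoid this factor.
\end{abstract}

\section{INTRODUCTION}
\label{s:intro}

An agent who repeatedly crosses a monitored region has to learn where the danger lies while trying to stay away from it.
\citet{qi2023} studied this task for an Evader (E), both in continuous domains and on graphs.
Their theoretical result (Theorem~1 of their Supplementary Materials) is an explicit regret bound for the graph algorithm Alg-D.
The purpose of this note is to give a simpler proof of it.

The usual route to such a bound is to trap every estimate in a two-sided confidence interval and then add up the interval widths over the random visit counts.
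We instead allow each planned edge a fixed error $a$ and charge any excess to a table of outcomes drawn in advance.
No entry of the table is charged twice, and the expected total for the table does not depend on the paths selected.
Bounding that total takes only a variance calculation, and the best $a$ gives exactly the published leading term.
Thresholds and outcome tables are established tools in the bandit literature, credited in section~\ref{s:prior}.

The statement itself needs one clarification.
The proof of \citet{qi2023} advances the counter of every planned edge in every episode, whereas in their simulations a capture stops the run.
Under the first convention we prove their inequality in full.
Under the second it is false in general, and the same proof supplies a corrected version, including their conclusion that the averaged regret vanishes.

Section~\ref{s:known} sets up the planning problem.
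Section~\ref{s:unknown} describes Alg-D, states the target inequality, and reviews earlier arguments.
The whole proof is in section~\ref{s:proof}.
Section~\ref{s:censoring} examines the effect of stopping at capture, and section~\ref{s:conclusions} concludes.

\section{PATH PLANNING WITH KNOWN PROBABILITIES}
\label{s:known}

Consider a finite directed graph with edge set $\edges$, a set of targets $\Xi$, and a starting node $\bv_0\notin\Xi$ from which $\Xi$ can be reached.
A \emph{path} starts at $\bv_0$, repeats no node, and ends on first reaching $\Xi$.
We write $m=|\edges|$ and assume $m\ge2$, since otherwise there is only one path and no regret.

Each attempt to cross an edge $e$ independently results in capture with probability $\Psi_e\in[\Psilo,\Psihi]\subset(0,1)$.
The edge costs, path costs, and path capture probabilities are
\[
C_e=-\log(1-\Psi_e),\qquad v_p=\sum_{e\in p}C_e,\qquad W_p=1-\exp(-v_p).
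\]
If $\Psi$ were known, E would always take a path $p^*$ minimizing $v_p$.
As in \citet{qi2023}, $L>0$ is a Lipschitz constant of $-\log(1-x)$ on $[\Psilo,\Psihi]$, and $\Chigh=-\log(1-\Psihi)$.

\section{MULTI-EPISODIC PLANNING WITH UNKNOWN $\Psi$}
\label{s:unknown}

Fix the number of episodes $T\ge1$ and a parameter $\gamma\in(0,1)$, and let $\ell=\log(Tm/\gamma)$.
Suppose that $e$ has been observed $N_e^t$ times before episode $t$.
Let $\tilde\Psi_e^t$ be the fraction of captures among these observations, or $0$ if there were no observations.
Alg-D computes
\begin{equation}
\label{eq:lcb}
\hat\Psi_e^t=\max\left\{\Psilo,\ \tilde\Psi_e^t-\sqrt{\frac{\ell}{\max(N_e^t,1)}}\right\}
\end{equation}
and plans a path $p^t$ minimizing $\hat v_p^t=-\sum_{e\in p}\log(1-\hat\Psi_e^t)$.
Every planned path is assumed to have at most $M\le m$ edges.
The expected cumulative regret is $R_T=\expect\sum_{t=1}^T(v_{p^t}-v_{p^*})$.
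The theorem of \citet{qi2023} asserts that
\begin{equation}
\label{eq:target}
\frac{R_T}{T}\le\frac{2L}{T}\sqrt{2MTm\ell}+\frac{2\gamma^2M\Chigh}{Tm},
\end{equation}
and hence that $R_T/T\to0$.

Let $O^t\subseteq p^t$ be the set of edges observed in episode $t$.
For $e\in p^t$, let $q_e^t$ be the probability that $e\in O^t$, given $p^t$ and the earlier episodes.
We use $q>0$ for any constant lower bound on all $q_e^t$.
There are two cases of interest:
\begin{itemize}
\item \emph{Full feedback:} $O^t=p^t$, and $q=1$.
This is assumed implicitly in the first equality in the proof of Lemma~1 of \citet{qi2023}.
\item \emph{Censored feedback:} $O^t$ ends with the first capture.
Then $q_e^t$ is the product of $1-\Psi_{e'}$ over the edges $e'$ preceding $e$ on $p^t$, and one can always take $q=(1-\Psihi)^{M-1}$.
\end{itemize}

\subsection{Prior work: regret bounds for combinatorial bandits}
\label{s:prior}

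The argument of \citet{qi2023} follows the standard pattern for optimistic algorithms.
It builds two-sided confidence intervals, transfers them to edge and path costs, and bounds the sum of their widths by a counting lemma and the Cauchy--Schwarz inequality.
That lemma uses $\sum_{i\le N}i^{-1/2}\le\sqrt N$, which is missing a factor of $2$.
With this factor restored, the leading constant becomes $4$ instead of the $2\sqrt2$ in \eqref{eq:target}.
So the standard argument, though short, does not reach \eqref{eq:target} even with full feedback.
We know of no earlier proof that does.

With full feedback, the problem is a combinatorial semi-bandit.
For a method with a different confidence radius, \citet{kveton2015a} obtained the same order of regret, with constant $47$, using an infinite family of counting events.
Censored feedback gives a combinatorial cascading bandit \citep{kveton2015b}, recently studied on graphs by \citet{sharon2026}.
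It is also an instance of the probabilistically triggered arms of \citet{chen2016}, whose bounds depend on the analogue of $q$.
\citet{wang2017} removed that dependence for objectives such as $W_p$ by grouping the triggering probabilities, and showed that it cannot be removed for general objectives.

We borrow three devices.
The outcome table is standard \citep[Section~4.6]{lattimore2020}.
Subtracting a threshold and summing expected positive parts over sample sizes comes from analyses of MOSS-type indices \citep{bubeck2013,garivier2022}; the ``reverse amortization'' of \citet{wang2017} is a combinatorial relative.
Passing from planned to observed edges by conditioning is the ``triggering probability equivalence'' of \citet{liu2023}.
Our contribution is to see that, for the index \eqref{eq:lcb}, a variance bound controls the positive parts well enough to give \eqref{eq:target}.
The resulting proof needs no two-sided confidence event, no counting lemma for random visit counts, no grouping of events, and no integration of tail bounds.

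\section{PROOF OF THE REGRET BOUND FOR Alg-D}
\label{s:proof}

For each edge $e$, draw $T$ independent Bernoulli$(\Psi_e)$ outcomes in advance, and let the $n$-th observation of $e$ reveal the $n$-th of them.
This does not change the law of the process.
For $0\le n<T$, let $\tilde\Psi_{e,n}$ and $\hat\Psi_{e,n}$ be the quantities in \eqref{eq:lcb} computed from the first $n$ outcomes.
Fix a threshold $a>0$, write $x_+=\max(x,0)$, and define the \emph{excess errors}
\[
Y_{e,n}=\bigl(\Psi_e-\hat\Psi_{e,n}-a\bigr)_+,\qquad Y_e^t=Y_{e,N_e^t}.
\]

Let $B$ be the event that $\hat\Psi_{e,n}>\Psi_e$ for some $e$ and some $n<T$.
This requires $n\ge1$ and $\tilde\Psi_{e,n}>\Psi_e+\sqrt{\ell/n}$.
By the inequality of \citet{hoeffding1963}, an average of $n$ independent $[0,1]$-valued variables exceeds its mean by $\epsilon>0$ or more with probability at most $\exp(-2n\epsilon^2)$.
Thus
\begin{equation}
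\label{eq:bad}
\prob(B)\le Tm\exp(-2\ell)=\frac{\gamma^2}{Tm}.
\end{equation}

Outside $B$, every $\hat\Psi_e^t$ lies in $[\Psilo,\Psi_e]$.
Hence $\hat v_{p^t}^t\le\hat v_{p^*}^t\le v_{p^*}$, and
\begin{equation}
\label{eq:episode}
v_{p^t}-v_{p^*}\;\le\;v_{p^t}-\hat v_{p^t}^t\;\le\;L\sum_{e\in p^t}\bigl(\Psi_e-\hat\Psi_e^t\bigr)\;\le\;L\Bigl(aM+\sum_{e\in p^t}Y_e^t\Bigr).
\end{equation}

The value $Y_e^t$ is determined before episode $t$.
Each observation of $e$ advances its counter, so no $Y_{e,n}$ occurs twice among the observed edges.
These two facts give, in turn,
\begin{equation}
\label{eq:charge}
\expect\sum_{t=1}^T\sum_{e\in p^t}q_e^tY_e^t\;=\;\expect\sum_{t=1}^T\sum_{e\in O^t}Y_e^t\;\le\;\sum_{e\in\edges}\sum_{n=0}^{T-1}\expect Y_{e,n}.
\end{equation}
The right-hand side no longer involves the selected paths.

\begin{lemma}
\label{lem:table}
For every edge $e$ and every $a>0$, we have $\sum_{n=0}^{T-1}\expect Y_{e,n}\le 2\ell/a$.
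\end{lemma}

\begin{proof}
First, $Y_{e,0}\le(1-a)_+\le1/(4a)$.
For $n\ge1$, the error $\xi=\Psi_e-\tilde\Psi_{e,n}$ satisfies $\expect\xi^2\le1/(4n)$ and $\xi\le a/4+\xi^2/a$.
Since $\Psi_e-\hat\Psi_{e,n}\le\sqrt{\ell/n}+\xi$, it follows that
\[
\expect Y_{e,n}\le\Bigl(\sqrt{\ell/n}-\frac{3a}{4}\Bigr)_++\frac{1}{4an}.
\]
For any $c>0$ we have $\sum_{n\ge1}(\sqrt{\ell/n}-c)_+\le\int_0^{\ell/c^2}(\sqrt{\ell/x}-c)\,dx=\ell/c$.
By convexity, $\sum_{n=1}^{T-1}1/n\le\int_{1/2}^{T}dx/x=\log(2T)\le\ell$.
Therefore
\[
\sum_{n=0}^{T-1}\expect Y_{e,n}\le\frac1a\Bigl(\frac14+\frac{4\ell}{3}+\frac{\ell}{4}\Bigr)\le\frac{2\ell}{a},
\]
where the last step uses $\ell\ge\log2>3/5$.
\end{proof}

\begin{theorem}
\label{thm:main}
For all $T\ge1$ and $\gamma\in(0,1)$, Alg-D satisfies
\begin{equation}
\label{eq:main}
\frac{R_T}{T}\le\frac{2L}{T}\sqrt{\frac{2MTm\ell}{q}}+\frac{\gamma^2M\Chigh}{Tm}.
\end{equation}
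Thus \eqref{eq:target} holds under full feedback, even with its second term halved, and $R_T/T\to0$ as $T\to\infty$ under either kind of feedback.
\end{theorem}

\begin{proof}
On $B$, the total regret is at most $TM\Chigh$.
Outside $B$ we use \eqref{eq:episode}, whose right-hand side is nonnegative everywhere.
Since $q_e^t\ge q$, the bounds \eqref{eq:bad} and \eqref{eq:charge} and Lemma~\ref{lem:table} yield
\[
R_T\le L\Bigl(aMT+\frac{2m\ell}{qa}\Bigr)+\frac{\gamma^2M\Chigh}{m}.
\]
Take $a=\sqrt{2m\ell/(qMT)}$ and divide by $T$.
\end{proof}

\section{EFFECTS OF CENSORING}
\label{s:censoring}

This section assumes censored feedback and is not needed for Theorem~\ref{thm:main}.

\subsection{The dependence on $q$ is necessary}

An Evader who is almost always caught early learns almost nothing about the exits.
The following example is in the spirit of the lower bounds of \citet{wang2017}.

\begin{proposition}
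\label{prop:lower}
Suppose every path has at least $k\ge2$ edges, and two $k$-edge paths end with different edges $e_1$ and $e_2$.
Let $T=2^{k-2}$.
For any algorithm that plans one path per episode from censored feedback, there are probabilities $\Psi_e\in\{1/2,3/4\}$ for which $R_T/T\ge(\log2)/4$.
\end{proposition}

\begin{proof}
Call an edge \emph{final} if it enters $\Xi$.
In problem $i\in\{1,2\}$, assign $\Psi_e=3/4$ to all final edges except $e_i$, and $\Psi_e=1/2$ to all remaining edges.
Both problems have optimal cost $k\log2$.
The last edge of any path costs $2\log2$ in at least one of them, so the two regrets of that path add up to at least $\log2$.

Run the algorithm on both problems with the same internal randomness and the same outcomes on non-final edges.
The runs coincide until a final edge is attempted.
In any one episode, such an attempt has probability at most $2^{1-k}$.
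So the runs plan the same $T$ paths with probability at least $1-T2^{1-k}=1/2$.
The two values of $R_T/T$ therefore add up to at least $(\log2)/2$.
\end{proof}

Here we can take $\Psilo=1/2$, $\Psihi=3/4$, and $L=4$, with $\gamma$ fixed.
Proposition~\ref{prop:lower} applies to the 8-neighbor grids used by \citet{qi2023}: take the nodes $\{-k,\dots,k\}^2$, with $\bv_0$ at the center and $\Xi$ the boundary.
Since $M\le m=O(k^2)$, the right-hand side of \eqref{eq:target} is $O(k^{5/2}2^{-k/2})$.
Hence \eqref{eq:target} fails under censored feedback when $k$ is large.

The proposition also applies to a chain of $k-1$ edges followed by a fork to two targets.
There $M=k$, $m=k+1$, and $q=2^{1-k}=1/(2T)$ is a valid lower bound.
Replacing $q^{-1/2}$ in \eqref{eq:main} by $q^{-\alpha}$ with $0\le\alpha<1/2$ would make the right-hand side $O(k^{3/2}T^{\alpha-1/2})$, which tends to zero as $k\to\infty$.
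So the exponent of $q$ cannot be improved.

\medskip
\noindent{\bf Remark on a fixed problem:}
Inequality \eqref{eq:target} does survive censoring once $T$ is large enough.
Let $\delta$ be the smallest positive value of $v_p-v_{p^*}$ (if there is none, $R_T=0$), and take $a=\delta/(2LM)$.
Outside $B$, \eqref{eq:episode} gives $v_{p^t}-v_{p^*}\le2L\sum_{e\in p^t}Y_e^t$, because its left-hand side is either $0$ or at least $2LaM$.
Arguing as in Theorem~\ref{thm:main}, we get
\[
R_T\le\frac{8L^2Mm\ell}{q\delta}+\frac{\gamma^2M\Chigh}{m},
\]
which implies \eqref{eq:target} whenever $T\ge8L^2Mm\ell/(q\delta)^2$.

\subsection{Excess capture probability}

No factor of $q$ is needed if regret is measured by $W_p$ instead of $v_p$, a phenomenon identified by \citet{wang2017}.
To see this for Alg-D, list the edges of $p^t$ in order as $e_1,\dots,e_r$.
Outside $B$ we have $\hat v_{p^t}^t\le v_{p^*}$, and telescoping gives
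\begin{align*}
W_{p^t}-W_{p^*}
&\le\prod_{i=1}^r\bigl(1-\hat\Psi_{e_i}^t\bigr)-\prod_{i=1}^r\bigl(1-\Psi_{e_i}\bigr)\\
&=\sum_{i=1}^r q_{e_i}^t\bigl(\Psi_{e_i}-\hat\Psi_{e_i}^t\bigr)\prod_{j>i}\bigl(1-\hat\Psi_{e_j}^t\bigr)
\;\le\;aM+\sum_{e\in p^t}q_e^tY_e^t.
\end{align*}
On $B$, the left-hand side is at most $1$.
By \eqref{eq:bad}, \eqref{eq:charge}, and Lemma~\ref{lem:table}, the expected sum over all episodes is at most $aMT+2m\ell/a+\gamma^2/m$.
Choosing $a=\sqrt{2m\ell/(MT)}$ proves the following.

\begin{theorem}
\label{thm:risk}
Under censored feedback, for all $T\ge1$ and $\gamma\in(0,1)$, Alg-D satisfies
\[
\frac1T\,\expect\sum_{t=1}^T\bigl(W_{p^t}-W_{p^*}\bigr)\le\frac2T\sqrt{2MTm\ell}+\frac{\gamma^2}{Tm}.
\]
\end{theorem}

\section{CONCLUSIONS}
\label{s:conclusions}

The regret bound for Alg-D follows from optimism and one estimate on sample means of fixed sizes.
That estimate gives the published inequality under full feedback, its corrected form under censoring, and a bound on the excess capture probability that does not involve $q$.
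All of these results compare Alg-D with the best path on the graph.
They do not address the continuous algorithms of \citet{qi2023}.
In particular, a Gaussian process estimate at one location depends on data gathered elsewhere, so an analysis of that model would need a substitute for \eqref{eq:charge}.

\end{document}
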